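# ON THE TAIL OF A MEMORYLESS STOPPING TIME THAT BUILDS A GIVEN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Let $(X_t)_{t\ge1}$ be independent with law $m$, and let $f$ be a probability density with respect to $m$. We ask how fast $P(T>t)$ can decrease when $T=\inf\{t;\ X_t\in A_t\}$, the sets $A_t$ are fixed in advance, and $X_T$ has law $f\,dm$. Suppose that $f$ is bounded and that its nonzero values have an absolutely continuous distribution. Then the best exponential rate is attained, and it is an explicit function $\rho$ of $m(f>0)$ alone, equal to $1/2$ when $f>0$ a.e. If that distribution has a bounded density and $m(f>0)<1$, a further factor $\exp(Ct^{1/3})$ suffices, and a factor $\exp(ct^{1/3})$ is unavoidable for infinitely many $t$.

## 1. Introduction

Following von Neumann [12], Letac [8] studied this problem. We observe independent variables $X_1,X_2,\dots$ with law $m$ on $(I,\mathscr B)$, and we are given $f\ge0$ with $\int f\,dm=1$. We want an element of $S(f)$, the set of stopping times $T$ such that $X_T$ has law $f\,dm$.

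The simplest elements use no auxiliary randomness and remember only the time. They form Letac's class $S_1(f)$. Such a rule is $T=\inf\{t;\ X_t\in A_t\}$, where

$$f=\sum_{t\ge1}\alpha_t\mathbf 1_{A_t}\quad\text{a.e.},\qquad \alpha_t=P(T\ge t)=\prod_{i<t}(1-m(A_i)).\tag{1.1}$$

Section 5 of [8] gives a greedy algorithm which solves (1.1) for all but an exceptional class of $f$, without an estimate of its speed. We determine how fast a solution of (1.1) can be.

Put $I_+=\{f>0\}$ and $s=m(I_+)$, and let $\nu$ be the law of $f$ under $m(\cdot\mid I_+)$. Write

$$H(q)=-q\log q-(1-q)\log(1-q),\qquad \lambda(q)=-\log(1-sq).$$

The function $H-\lambda$ is strictly concave, zero at $0$, nonnegative at $1/2$ and negative near $1$. So it has a unique zero $q_*$ in $(0,1)$, and $q_*\ge1/2$. We define

$$\rho=1-sq_*=e^{-H(q_*)}.$$

Thus $\rho=1/2$ for $s=1$, and $\rho=0.602\ldots$ for $s=1/2$.

Theorem 1 shows that, if $\nu$ is absolutely continuous, every $T$ in $S_1(f)$ satisfies $\liminf P(T>t)^{1/t}\ge\rho$. Theorem 2 constructs a $T$ in $S_1(f)$ with $\limsup P(T>t)^{1/t}\le\rho$ for every bounded $f$, provided that $m$ has no atom in $I_+$. When $f$ is bounded and $\nu$ has a bounded density, the two theorems give more:

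| | Every $T$ in $S_1(f)$ | Some $T$ in $S_1(f)$ |
|---|---|---|
| $s=1$ | $P(T>t)\ge c\,2^{-t}$ for all $t$ | $P(T>t)\le (t+1)^C2^{-t}$ for all $t$ |
| $s<1$ | $P(T>t)\ge\rho^te^{ct^{1/3}}$ infinitely often | $P(T>t)\le\rho^te^{Ct^{1/3}}$ for all $t$ |

These limits come from the lack of memory. Take $f(x)=x+\frac12$ on $[0,1]$ with Lebesgue measure. The rule "$T=2$ if $X_1\le X_2$, and $T=3$ otherwise" belongs to $S(f)$. Yet every rule in $S_1(f)$ has a tail at least $c\,2^{-t}$. The greedy algorithm can be much worse than the optimum: Remark 6.1 gives a class of bounded densities for which it has infinite variance.

The later work that we know concerns other quantities. Letac's bound $E(T)\ge\|f\|_\infty$ is presented in [3] and reappears in [5], while [6] bounds $E(\log T)$ for a randomized greedy rule. We know of no earlier result on the optimal tail in $S_1(f)$.

Several ideas are borrowed from other subjects. Entropy is compared with a contraction rate in the theory of biased Bernoulli convolutions [2], [11], and random contraction ratios are used in [10]. There the law of the digits is given and the law of the sum is studied. In (1.1) the sum is prescribed at each point, the digits may be arbitrarily dependent, and their means determine the weights. Lemma 6 adapts the second moment argument for modular subset sums of [7]. The parity device in Lemma 7 is numeration in a rational base, as in [1]. The exponent $1/3$ comes from the cost of confining a random walk, as it does for branching random walks [4].

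Null sets are ignored throughout. Unless specified, $c$ and $C$ are positive constants which may change from line to line.

## 2. Lower bounds

We need an elementary lemma, proved at the end of the section.

**LEMMA 1.** *There is $\gamma\ge0$ such that*
$$\Delta(q)=(1+\gamma)\lambda(q_*)-H(q)-\gamma\lambda(q)$$
*is positive on $[0,1]$, except for a zero at $q_*$. For $s=1$ we take $\gamma=0$ and omit the last term.*

**THEOREM 1.** *Let $\nu$ be absolutely continuous and let $T$ be in $S_1(f)$.*

(i) *We have $\liminf P(T>t)^{1/t}\ge\rho$.*

(ii) *If $\nu$ has a bounded density, then $P(T>t)\ge c\rho^t$ for all $t$.*

(iii) *If $\nu$ has a bounded density and $s<1$, then for all large $t$*
$$\max_{u\le t}\ \rho^{-u}P(T>u)\ge\exp(ct^{1/3}).$$
*In particular $P(T>t)\ge\rho^t\exp(ct^{1/3})$ for infinitely many $t$.*

*The constants depend only on $s$ and on the bound for the density.*

**PROOF.** Since $f$ is not finitely valued, all the $\alpha_t$ are positive, and hence $A_t\subset I_+$. We work on $I_+$ with the probability $Q=m(\cdot\mid I_+)$. Put $\varepsilon_i=\mathbf 1_{A_i}$, $q_i=Q(A_i)$, and

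$$L_t=-\log P(T>t)=\sum_{i\le t}\lambda(q_i),\qquad H_t=\sum_{i\le t}H(q_i),\qquad W_t=t\lambda(q_*)-L_t .$$

Thus $P(T>t)=\rho^te^{W_t}$. Let $E_t$ be the entropy of $(\varepsilon_1,\dots,\varepsilon_t)$. Then $H_t-E_t\ge0$ is the relative entropy of the law of this vector with respect to the product $Q_0$ of its marginals. By the definition of $\Delta$,

$$(1+\gamma)W_t=\sum_{i\le t}\Delta(q_i)+(H_t-E_t)+(E_t-L_t).\tag{2.1}$$

Let $\delta=e^{-L_t}$. The remainder $r_t=f-\sum_{i\le t}\alpha_i\varepsilon_i$ is nonnegative and has $Q$-mean $\delta/s$. So $\lfloor f/\delta\rfloor-\lfloor(f-r_t)/\delta\rfloor$ is a nonnegative integer of mean at most $1+1/s$, and its entropy is bounded. Consequently $\lfloor f/\delta\rfloor$ has entropy at most $E_t+C$.

If $\nu$ has a bounded density, the entropy of $\lfloor f/\delta\rfloor$ is at least $L_t-C$. Then $E_t-L_t\ge-C$, and (2.1) gives (ii).

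In general, $\nu$ is a mixture in which a law with bounded density has weight as near to $1$ as we wish. Concavity of entropy then gives $E_t\ge(1-o(1))L_t$. By (2.1), $L_t\le t\lambda(q_*)+o(L_t)$, which proves (i).

To prove (iii), fix $t$ and put $W=1+\max_{0\le u\le t}W_u\ge1$. From (2.1),

$$\sum_{i\le t}\Delta(q_i)\le CW,\qquad H_t-E_t\le CW,\qquad H_u-L_u\le CW\quad(u\le t).\tag{2.2}$$

Consider the walk

$$Z_u=-\log Q_0(\varepsilon_1,\dots,\varepsilon_u)-H_u=-\sum_{i\le u}(\varepsilon_i-q_i)\log\frac{q_i}{1-q_i},$$

where terms with $q_i\in\{0,1\}$ are zero. We show that it is confined under $Q$.

For $v>0$, at most $e^{L_u-v}$ words of length $u$ have $Q_0$-probability at least $e^{v-L_u}$. Also $Q(r_u>e^{v/2-L_u})\le e^{-v/2}/s$. If one of these words occurs and $r_u\le e^{v/2-L_u}$, then $f$ lies in a fixed set of Lebesgue measure at most $e^{-v/2}$. Hence

$$Q(Z_u\le L_u-H_u-v)\le Ce^{-v/2}.$$

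By (2.2), the negative part of $Z_u$ has mean at most $CW$. Since $Z_u$ has mean zero,

$$\int|Z_u|\,dQ\le C_1W\qquad(u\le t).\tag{2.3}$$

Because $s<1$, we have $q_*>1/2$. Fix a compact neighbourhood of $q_*$ in $(1/2,1)$, and call $i$ *central* if $q_i$ lies in it. By Lemma 1 and (2.2), all but $CW$ indices $i\le t$ are central. For any $\ell$, we can therefore find at least $(t-CW)/\ell-1$ disjoint intervals in $\{1,\dots,t\}$, each containing $\ell$ central indices.

Let $Y$ be the increment of $Z$ across one of them. By (2.3), $Q(|Y|\le4C_1W)\ge1/2$. Under $Q_0$ the summands of $Y$ are independent, and the central ones are bounded with variances bounded below. Conditioning on the others, the Berry–Esseen theorem gives

$$Q_0(|Y|\le4C_1W)\le CW/\sqrt\ell.$$

This is at most $1/4$ for $\ell=\lceil C_2W^2\rceil$ with $C_2$ large. By Pinsker's inequality, the digits in each interval have relative entropy at least $1/8$. Relative entropy with respect to a product measure is superadditive, so

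$$(t-CW)/\ell-1\le8(H_t-E_t)\le CW .$$

Thus $t\le CW^3$, which proves (iii). ∎

**PROOF OF LEMMA 1.** The case $s=1$ is clear. Let $\sigma=1/s>1$, and put

$$x(q)=\log\frac q{1-q},\qquad\psi(q)=(\sigma-q)x(q),\qquad\gamma=\psi(q_*).$$

Then $\Delta(q_*)=0$ and $\Delta'=(\psi-\gamma)/(\sigma-q)$. It is enough to show that $\psi'(q)\le0$ implies $\psi(q)>\gamma$. Indeed, $\psi-\gamma$ then has positive derivative at each of its zeros, so its only zero is $q_*$, where it passes from negative to positive.

We have
$$\psi'=-x+\frac1q+\frac{\sigma-1}{q(1-q)}.$$
Suppose that $\psi'(q)\le0$. Then $x>1+(\sigma-1)/(1-q)>1+(\sigma-1)e^x$. It follows that $\sigma-1<(x-1)e^{-x}<1/2$, and that
$$\psi(q)=(\sigma-1)x+(1-q)x>2(\sigma-1).$$

On the other hand, the equation $H(q_*)=\lambda(q_*)$ reads
$$q_*x(q_*)=\log\frac{1-sq_*}{1-q_*},$$
and the right side is at most $(1-s)q_*/(1-q_*)$. Hence $\gamma\le(\sigma-1)(1-sq_*)/(1-q_*)$. Now $\lambda(q_*)\le\log2$ gives $q_*\le\sigma/2<3/4$. The function $(1-sq)/(1-q)$ increases, and is at most $2$ at $q=\sigma/2$. So $\gamma\le2(\sigma-1)<\psi(q)$. ∎

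## 3. Two lemmas on moves

From now on $f$ is bounded and $m$ has no atom in $I_+$. Suppose that the points of $I_+$ are sorted into finitely many classes, each provided with a probability law on a finite set of options. By dividing each class in the corresponding proportions, we realize these laws with a measurable function. Every "random choice" made by a point below has this meaning. The stopping time itself is never randomized.

A *state* is a probability density $h$ vanishing off $I_+$. A *move* is a set $A\subset\{h\ge1\}$ with $m(A)<1$. It leads from $h$ to the state $(h-\mathbf 1_A)/(1-m(A))$, and its *factor* is $1-m(A)$. The factor of a sequence of moves is the product of their factors.

An infinite sequence of moves from $f$, with factor tending to $0$, solves (1.1). Then $P(T>t)$ is the factor of the first $t$ moves.

Suppose that $h$ is a state, $h'\ge0$, $a_0>\dots>a_{n+1}>0$, and

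$$a_0h=\sum_{t=0}^na_t\mathbf 1_{A_t}+a_{n+1}h',\qquad m(A_t)=1-\frac{a_{t+1}}{a_t}.\tag{3.1}$$

By induction, $A_0,\dots,A_n$ are moves leading from $h$ to $h'$ with factor $a_{n+1}/a_0$.

In this section $B\ge8$ and $C\ge1$ are fixed, and $\beta$ and $N=B\beta$ are large integers. We use (3.1) with the weights $N,N-1,\dots,\beta$. So the set attached to a weight $a$ in $V=\{\beta+1,\dots,N\}$ must have measure $1/a$.

To *split* an integer $v\in[4\beta,3N/2)$ while avoiding at most $BC$ forbidden integers, choose $j$ uniformly among the integers in $[v/3,v/2)$ such that neither $j$ nor $v-j$ is forbidden. The parts $j$ and $v-j$ are distinct elements of $V$. For large $\beta$ there are at least $v/7$ choices. Therefore

$$\text{a given }a\text{ is a part with probability at most }5/a,\text{ and only if }3a/2\le v\le3a.\tag{3.2}$$

The first lemma allows us to reach a prescribed state exactly.

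**LEMMA 2.** *Let $\beta$ be large enough in terms of $B$ and $C$. Let $h\le C$ and $h'$ be states such that $D=\beta(Bh-h')$ takes its values in $\{0\}\cup\{\beta+1,\beta+2,\dots\}$. Assume that*
$$m(\beta<D<4\beta)\le\frac1{8\beta},\qquad m(v\le D\le2v)\le\frac1{100}\quad\text{for all }v>0.$$
*Then $N-\beta$ moves lead from $h$ to $h'$ with factor $1/B$. None of them meets $\{D=0\}$.*

**PROOF.** Let $\mathscr C$ be the set of vectors $u=(m(A_a))_{a\in V}$ arising from decompositions $D=\sum_{a\in V}a\mathbf 1_{A_a}$. Since $D$ is finitely valued, $\mathscr C$ is compact and convex. By (3.1), we must show that it contains $p=(1/a)_{a\in V}$.

We claim that for each $V_+\subset V$ with $\lfloor|V|/2\rfloor$ elements, some $u\in\mathscr C$ satisfies

$$u_a\ge1/a\ \text{ on }V_+,\qquad u_a\le1/a\ \text{ off }V_+.\tag{3.3}$$

This suffices. If $p\notin\mathscr C$, some $\tau$ satisfies $\langle\tau,u-p\rangle<0$ on $\mathscr C$. Since $\sum au_a=\int D\,dm=N-\beta=\sum ap_a$, we may subtract from $\tau$ any multiple of $(a)_{a\in V}$. We can thus arrange that $\tau\ge0$ on such a set $V_+$ and $\tau\le0$ off it, contradicting (3.3).

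To prove the claim, note that $m(D\ge N)\le6/100+1/64<0.08$, by the hypothesis and Markov's inequality. Hence $\int\min(D,2N)\,dm\le0.16N+0.02N$, and

$$\int(D-2N)^+dm\ge N/2\ge|V_+|.\tag{3.4}$$

Each point now chooses distinct parts in $V$ with sum $D$. There are never more than $BC$ of them.

First, a point with $D>2N$ chooses a subset of $V_+$ with inclusion probabilities $\pi_a=(D-2N)/(a|V_+|)$, which are at most $1$ for large $\beta$. It does so by systematic sampling [9]. Intervals of lengths $\pi_a$ are laid end to end in decreasing order of $a$, and those meeting a uniformly translated copy of $\mathbb Z$ are chosen. In each initial segment, the number chosen exceeds its mean by at most $1$. Summation by parts shows that the chosen parts have sum at most $\sum a\pi_a+N=D-N$. By (3.4), this step already gives $u_a\ge1/a$ on $V_+$.

Next, each point takes unused elements of $V_+$ as long as its remainder is at least $3N/2$. The final remainder $v$ equals $D$ if $D<3N/2$, and lies in $[N/2,3N/2)$ otherwise.

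Finally, if $\beta<v<4\beta$, the point takes the single part $v$. If $v\ge4\beta$, it splits $v$, avoiding its earlier parts. For $a\notin V_+$, (3.2) gives

$$u_a\le\frac5a(0.08+0.01)+\frac{\mathbf 1_{\{a<4\beta\}}}{8\beta}\le\frac1a.\qquad∎$$

The second lemma makes the state very small on a chosen set.

**LEMMA 3.** *Let $B\ge8$ be an integer, $C\ge1$ and $0<d<1$. There is $\kappa=\kappa(B,C,d)>0$ with the following property. Let $h$ be a bounded state with $m(h\le1/(4B))\ge d$. Let $E$ be a set with $m(E)\le\kappa$ on which $6/B\le h\le C$, and let $0<\xi<1$. Then finitely many moves lead from $h$ to a bounded state $h'$ such that*
$$\xi\le h'\le2\xi\ \text{ on }E,\qquad h'=Bh\ \text{ on }\{h\le1/B\},\qquad h'\ge\min(h,d/4)\ \text{ off }E.$$

**PROOF.** Take $\kappa=\min\{1/(5C+5),\,d/(4BC)\}$, and take $\beta$ large in terms of all the data.

On $E$, write $\lfloor Nh-\beta\xi\rfloor$ as a sum of at most $C+1$ integers in $[4\beta,3N/2)$. Split these in turn, avoiding earlier parts. By (3.2), the set $E_a$ of points using the part $a$ has measure at most $1/a$.

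We define the moves $A_a$ for $a=N,N-1,\dots,\beta+1$. Given the earlier ones, the function $g_a=Nh-\sum_{a'>a}a'\mathbf 1_{A_{a'}}$ has integral $a$. We obtain $A_a$ by completing $E_a$ to a set of measure $1/a$, using points outside $E$ at which $g_a\ge(1+d/4)a$.

There are enough such points. Indeed, $\int_Eg_a\,dm\le\kappa CN\le da/4$. Also $g_a\le a/4$ on $\{h\le1/(4B)\}$, a set of measure $d'\ge d$. Thus

$$\int_{I\setminus E}\big(g_a-(1+d/4)a\big)^+dm\ge a\Big[1-\frac d4-\frac{d'}4-\Big(1+\frac d4\Big)(1-d')\Big]\ge\frac{da}4.$$

Since $g_a\le aB\|h\|_\infty$, the available points have measure at least $d/(4B\|h\|_\infty)$, which exceeds $1/\beta$.

The final state is $h'=g_\beta/\beta$. On $E$ it lies in $[\xi,\xi+1/\beta)$. A point with $h\le1/B$ is never used. A point outside $E$ which is used keeps $g_\beta\ge d\beta/4$, and one which is not used has $h'=Bh$. ∎

## 4. Regular states

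Divide $I_+$ into sets $I_0,\dots,I_{199}$ of measure $s/200$. Let $z$ be the state equal to $10^{-j}$ on $I_j$ for $j\ge1$, and constant on $I_0$. That constant lies between $199$ and $200/s$. Put

$$b=600/s,\qquad\zeta=10^{-200}.$$

**DEFINITION.** A state $h$ is *regular* if $0<h\le b$ on $I_+$ and $m(|h-z|>z/10)\le1/400$.

For $x\in I_+$, consider the intervals
$$J^-(x)=[0.9z(x),\,0.95z(x)],\qquad J^+(x)=[1.05z(x),\,1.1z(x)].$$
Both meet every translate of $\delta\mathbb Z$ when $\delta\le\zeta/2$. When we select a value from such an intersection we take the least one, which ensures measurability.

We shall often use the following *balancing* step. Let $F\subset I_+$ satisfy $b\,m(F)\le1/100$, and prescribe values in $[0,b]$ on $F$. On $I_+\setminus F$ let two functions $h^\pm$ be given, with $h^\pm(x)\in J^\pm(x)$. Using $h^-$ throughout gives a total integral at most $0.96$, and using $h^+$ gives at least $1.05\times0.99$. Since there are no atoms, a suitable choice of sign at each point gives a state.

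**LEMMA 4.** *Suppose that no finite sequence of moves, possibly empty, leads from $f$ to the constant $1$. Then for each $\eta>0$, finitely many moves lead from $f$ to a regular state $h$ with $m(0<h<\zeta)\le\eta$.*

**PROOF.** All states in this proof are bounded and positive on $I_+$.

*Step 1. We reach a state with $m(h\le1/32)>0$.* Suppose that $f$ is not already such a state. Then $s=1$ and $0<\operatorname{ess\,inf}f<1$. We use only moves contained in $\{h>1\}$. It suffices to reach a state with $m(1<h\le65/64)>0$, and then to use a part of this set with measure in $(0,1/2]$.

Assume that this is impossible. Choose $v<\operatorname{ess\,inf}f$ such that $Z=\{f\le65v/64\}$ has positive measure. Starting from $h_1=f$, make the moves $\{h_t>1\}$, and let $\alpha_t$ be the factor accumulated on reaching $h_t$.

As long as $\alpha_t\ge v$, our assumption shows inductively that $h_t=f/\alpha_t\le1$ on $Z$. If the factor ever fell to $v$ or below, we could shrink the last move to make it exactly $v$. The state would then lie in $(1,65/64]$ on $Z$, which is excluded.

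So $\alpha_t$ decreases to a limit $\alpha_\infty\ge v$. The nonincreasing numbers $M_t=\alpha_t\|h_t\|_\infty$ satisfy $M_{t+1}\le\max(M_t-\alpha_t,\alpha_t)$, so their limit is at most $\alpha_\infty$. Hence $\|h_t\|_\infty\to1$. Since $h_t$ is not the constant $1$, this again contradicts our assumption.

*Step 2. We reach a state with*
$$m(y\le h\le4y)\le1/100\quad\text{for all }y>0.\tag{4.1}$$
Let $h$ be the state of Step 1 and $d=m(h\le1/32)$. Make the following choices, in order:

- a set $E_0\subset\{h\ge1\}$ of positive measure $d_0\le\min\{\kappa(8,\|h\|_\infty,d),1/400\}$;
- a positive $c_0\le\min(d,d_0)/4$ with $m(0<h<c_0)\le1/800$;
- an integer $B\ge6/c_0$;
- $\kappa=\min\{\kappa(B,800,d_0),1/800\}$ and $\xi=B^{-2-1/\kappa}$.

Apply Lemma 3 to $E_0$ with the parameters $(8,\|h\|_\infty,d)$. Then apply it with the parameters $(B,800,d_0)$ to further disjoint sets $E_1,E_2,\dots$ of measure $\kappa$, always with the same $\xi$. There are at most $1/\kappa$ further applications. So the values on the sets already treated stay below $1/(4B)$, and are multiplied by $B$ each time.

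On the untreated part of $I_+$ the current state is at least $\min(h,c_0)$. It therefore lies in $[c_0,800]$ there, except on a set of measure at most $2/800$. So we can continue until the untreated part has measure at most $3/800$.

At that point the sets $E_j$ carry values in distinct intervals $[\xi B^i,2\xi B^i]$. An interval $[y,4y]$ meets at most one of them, and (4.1) follows.

*Step 3.* Let $h$ satisfy (4.1). Choose a new integer $B\ge8$ so large that $F=\{0<h\le b/B\}$ has measure at most $\min\{\eta,1/(100b)\}$, and then choose $\beta$ large. Put $h'=Bh$ on $F$. Balancing extends $h'$ to a state with values in $J^-\cup J^+$ on $I_+\setminus F$, such that $D=\beta(Bh-h')$ is an integer.

Wherever $D\ne0$ we have $Nh/2\le D\le Nh$ and $D\ge4\beta$. By (4.1), Lemma 2 applies. The state $h'$ has the required properties. ∎

## 5. Random weights

In this section and the next, $n$ is a large perfect cube. Put

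$$e_n=n^{1/3}\ \text{ if }s<1,\qquad e_n=\log n\ \text{ if }s=1 .$$

In Lemmas 5, 6 and 7, the constants depend only on $s$. We first construct digits whose walk is confined, as the proof of Theorem 1 suggests.

**LEMMA 5.** *There are numbers $q$, $\theta=1-sq$ and $K\ge2$, depending on $n$, with*
$$q\to q_*,\qquad\theta\ge\max(\rho,\tfrac12+\tfrac1n),\qquad n\log(\theta/\rho)+\log K=O(e_n),$$
*and a law $\pi$ on $\{0,1\}^n$ with the following properties. Each coordinate has mean $q$, and each prefix of length $t$ has probability at most $K\theta^t/2$.*

**PROOF.** If $s=1$, take independent digits with $q=\frac12-\frac1n$, and $K=2$.

If $s<1$, write $n=r^3$ and $L=r^2$, and take $q=\lfloor q_*L\rfloor/L$. Then $\frac12<\rho\le\theta\le\rho+1/L$ and $e^{-H(q)}\le\theta$.

For a word $w$ of length $L$ with $k$ ones, put $b_i=w_1+\dots+w_i-ik/L$. Call the word *narrow* if $\max b_i-\min b_i\le4r$. This property is invariant under cyclic shifts.

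At least half of the words with $k$ ones are narrow. Indeed, for a uniformly chosen word, $b_i/(L-i)$ is a martingale and $\operatorname{Var}b_i\le i/4$. Kolmogorov's inequality gives $P(\max_{i\le L/2}|b_i|>2r)\le1/8$, and the second half of the word is treated by reversal.

Let $U_0,\dots,U_r$ be independent and uniform on $\{1,\dots,r\}$, and put $k_j=qL+U_j-U_{j-1}$. Given these numbers, concatenate $r$ independent words, the $j$th being uniform among the narrow words with $k_j$ ones. Let $\pi$ be the resulting law. By cyclic invariance, each coordinate has mean $q$.

Let $\pi_0$ be the product law with means $q$. Each value of $(k_1,\dots,k_r)$ has probability at most $r^{-r}$. By Stirling's formula, a binomial $(L,q)$ variable takes each value within $r$ of $qL$ with probability at least $c/r$. Hence $\pi\le(2/c)^r\pi_0$.

On the support of $\pi$ we have $|w_1+\dots+w_t-qt|\le5r$ for every $t$. So each prefix that occurs has $\pi_0$-probability at most $e^{-tH(q)+Cr}\le e^{Cr}\theta^t$. ∎

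Let $\Lambda$ be any integer in $[Kn^{20},2Kn^{20}]$, and put

$$M=\lfloor\theta^{-n}/(Kn^{15})\rfloor,\qquad a_0=\Lambda M,\qquad a_{n+1}=\lceil a_0\theta^{n+1}\rceil.\tag{5.1}$$

Then $M$ is exponentially large in $n$, and $a_0\theta^{n+1}\ge n^5/4$.

**LEMMA 6.** *There are random integers $a_1,\dots,a_n$, with $1\le a_t/(a_0\theta^t)\le1+n^{-3}$, such that the following holds for each fixed integer $j$. With probability at least $1-n^{-6}$, the convex hull of*
$$\Omega(j)=\Big\{w\in\{0,1\}^n;\ \sum_{t=1}^na_tw_t\equiv j\pmod M\Big\}$$
*contains the cube $[q-n^{-3/2},\,q+n^{-3/2}]^n$.*

**PROOF.** Let $\ell_t=\min(M,\lfloor n^{-3}a_0\theta^t\rfloor)$. Choose the $a_t$ independently, with $a_t$ uniform on the $\ell_t$ consecutive integers starting at $\lceil a_0\theta^t\rceil$.

Let $t_0$ be the last index with $\ell_t=M$. Then $1\le t_0<n$, and $a_1,\dots,a_{t_0}$ are uniform modulo $M$. For $t>t_0$,

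$$\theta^t<n^3/\Lambda,\qquad M/\ell_t\le2n^3/(\Lambda\theta^t).\tag{5.2}$$

Fix $i\le n$ and $\epsilon\in\{0,1\}$. Let $\pi'$ be the law obtained from $\pi$ by overwriting the $i$th digit with $\epsilon$. Its prefixes of length $t$ have probability at most $K\theta^t$. Discard the words whose first $t_0$ digits vanish. By (5.2), they have total probability at most $2n^{-17}$. For $\phi$ among the functions $1,w_1,\dots,w_n$, put

$$Y=M\sum_w\pi'(w)\phi(w)\mathbf 1_{\{w\in\Omega(j)\}},$$

where the sum is over the remaining words. Each event $\{w\in\Omega(j)\}$ has probability $1/M$, so $E(Y)=\int\phi\,d\pi'+O(n^{-17})$.

If $w$ and $w'$ differ among their first $t_0$ digits, the two events are independent. This is because two distinct nonzero $0$–$1$ vectors have a $2\times2$ minor equal to $\pm1$.

Suppose instead that they first differ at $t>t_0$. Their sums are congruent with probability at most $1/\ell_t$, and this event does not involve $a_1,\dots,a_{t_0}$. So both words lie in $\Omega(j)$ with probability at most $1/(M\ell_t)$. Including the diagonal terms, we obtain

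$$\operatorname{Var}Y\le\sum_{t>t_0}K\theta^{t-1}\frac M{\ell_t}+MK\theta^n\le4n^{-16}+n^{-15}.$$

By Chebyshev's inequality, with probability at least $1-n^{-6}$ all the $2n(n+1)$ variables $Y$ are within $n^{-3}$ of their means. In that case, for each $(i,\epsilon)$, the convex hull of $\Omega(j)$ contains a vector with $i$th coordinate $\epsilon+O(n^{-3})$ and all other coordinates $q+O(n^{-3})$.

Given $\tau$ with $\sum|\tau_t|=1$, choose $i$ with $|\tau_i|\ge1/n$, and choose $\epsilon$ according to the sign of $\tau_i$. The corresponding vector $u$ satisfies

$$\sum_t\tau_t(u_t-q)\ge\frac{\min(q,1-q)}n-O(n^{-3})\ge n^{-3/2}.$$

So no hyperplane strictly separates a point of the cube from the convex hull. ∎

## 6. An element of $S_1(f)$ with the optimal rate

The rule will be made of blocks. Each block has $O(e_n)$ preparatory moves, followed by $n+1$ moves whose factors are close to $\rho$.

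**LEMMA 7.** *There is a cube $n_0$ with the following property. Let $n\ge n_0$ be a cube, and let $h$ be regular with $m(0<h<\zeta)\le n^{-2}$. Then a finite sequence of at least $n$ moves leads from $h$ to a regular state $h^*$, and:*

(a) *for every $u$, the first $u$ moves have factor at most $\rho^u\exp(Ce_n)$, and the whole sequence has factor at most $n^{-4}$;*

(b) *none of the moves meets $\{0<h^*<\zeta\}$.*

**PROOF.** Fix $B\ge10b/\zeta$ such that $2B$ is an odd integer. Fix an even $\beta\ge4/\zeta$, large enough for Lemma 2 with $C=b$. These numbers, and $N=B\beta$, do not depend on $n$.

Choose $k$ so that $\Lambda=\beta2^{k-1}$ lies in $[Kn^{20},2Kn^{20}]$. Then $k=O(e_n)$. We use the notation (5.1).

We shall construct states $h=h_0,h_1,\dots,h_k$, each reached from the preceding one by Lemma 2. We shall also construct functions $w_0,\dots,w_n$ with values in $\{0,1\}$ such that

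$$a_0h_k=\sum_{t=0}^na_tw_t+a_{n+1}h^*,\qquad\int w_t\,dm=p_t:=1-\frac{a_{t+1}}{a_t}.\tag{6.1}$$

All these functions vanish off $I_+$.

*Step 1. The weights.* For $x\in I_+$, choose $h^\pm(x)\in J^\pm(x)$ such that
$$j^\pm(x)=a_0B^kh(x)-a_{n+1}h^\pm(x)$$
are integers. By Lemma 6 and Fubini's theorem, we can fix $a_1,\dots,a_n$ so that the convex hulls of both $\Omega(j^+(x))$ and $\Omega(j^-(x))$ contain the cube, except for $x$ in a set of measure at most $2n^{-6}$.

Let $F$ be the union of that set and $\{0<h<\zeta\}$, and let $G=I_+\setminus F$. Then
$$m(F)\le2n^{-2},\qquad p_t=sq+O(n^{-3}),\qquad a_{t+1}<a_t\le2a_{t+1}.$$

*Step 2. The points of $F$.* For $i=1,\dots,k$, put $h_i=Bh_{i-1}$ if this number is at most $2$. Otherwise choose $h_i\in[\frac12,1)$ such that $\beta(Bh_{i-1}-h_i)$ is an integer. This integer exceeds $\beta$. In both cases $h_i\le2$.

If $a_0h_k<a_{n+1}$, take all $w_t=0$. Otherwise expand $a_0h_k-a_{n+1}$ greedily in the weights $a_0,\dots,a_n$, and let the $w_t$ be the digits. Since $h_k\le2$ and $a_t\le2a_{t+1}$, the remainder after step $t$ is less than $a_t$.

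Define $h^*$ on $F$ by the first equation of (6.1). It lies in $(0,1)$ in the first case, and in $[1,3)$ in the second. If anything was subtracted at a point during this step, then $h^*\ge1/2$ there.

*Step 3. The digits on $G$.* By balancing, choose $h^*=h^+$ or $h^-$ at each point of $G$ so that $h^*$ is a state. It is regular. Let $j(x)$ be the corresponding integer $j^\pm(x)$.

The second equation of (6.1) requires the average of $w_t$ over $G$ to be

$$u_t=\frac{p_t-\int_Fw_t\,dm}{m(G)}=q+O(n^{-2}).$$

So $(u_1,\dots,u_n)$ lies in the convex hull of $\Omega(j(x))$ for every $x\in G$. These sets depend only on $j(x)$ modulo $M$. Dividing each of the finitely many classes, we choose $(w_1,\dots,w_n)(x)\in\Omega(j(x))$ with exactly the required averages. For $w_0$ we take the indicator of any subset of $G$ of measure $u_0m(G)$.

Define $h_k$ on $G$ by (6.1). Then
$$\int h_k\,dm=\frac{\sum_t a_tp_t+a_{n+1}}{a_0}=1.$$
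Also $h_k\le1/(sq)+o(1)\le b$ on $G$. Since $a_0=\Lambda M$, we have on $G$

$$\Lambda(B^kh-h_k)=\frac1M\Big(j-\sum_{t=0}^na_tw_t\Big)\in\mathbb Z.\tag{6.2}$$

*Step 4. The intermediate states on $G$.* Write $D_i=\beta(Bh_{i-1}-h_i)$. We choose $h_1,\dots,h_{k-1}$ so that $D_i$ and

$$R_i=\beta2^{k-1-i}(B^{k-i}h_i-h_k)$$

are integers on $G$. By (6.2), $R_0$ is an integer. Moreover

$$2R_i=R_{i-1}-(2B)^{k-i}D_i .$$

Since $2B$ is odd, we need only that $D_i$ be an integer with the parity of $R_{i-1}$. The admissible values of $h_i$ thus form a translate of $(2/\beta)\mathbb Z$, which meets both $J^-$ and $J^+$. Balancing makes $h_i$ a state, with the values on $F$ already prescribed. At the last step, $D_k=R_{k-1}$ is an integer.

*Step 5. The moves.* We check the hypotheses of Lemma 2 for $h_{i-1}$ and $h_i$, both of which are at most $b$. On $F$ we have $D_i=0$ or $D_i>\beta$. On $G$ we have $D_i\ge\beta(B\zeta-b)\ge4\beta$. Thus
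$$m(\beta<D_i<4\beta)\le2n^{-2}\le1/(8\beta).$$

Outside a set of measure at most $1/400+2n^{-2}$, the function $D_i/N=h_{i-1}-h_i/B$ lies between $0.8z$ and $1.1z$. Distinct positive values of $z$ differ by a factor of at least $10$. Therefore
$$m(v\le D_i\le2v)\le\frac1{200}+\frac1{400}+2n^{-2}\le\frac1{100}.$$

Hence $k(N-\beta)=O(e_n)$ moves lead from $h$ to $h_k$. By (6.1) and (3.1), the moves $\{w_t=1\}$ then lead to $h^*$. The first $t$ of these have factor
$$a_t/a_0\le2\theta^t\le\rho^t\exp(Ce_n).$$
As $2\theta^n\le n^{-4}$ for large $n$, this proves (a). Assertion (b) follows from the end of Step 2 and from $h^*\ge\zeta$ on $G$. ∎

**THEOREM 2.** *Let $f$ be bounded, and let $m$ have no atom in $\{f>0\}$.*

(i) *There is $T$ in $S_1(f)$ with $\limsup P(T>t)^{1/t}\le\rho$.*

(ii) *If $\nu$ has a bounded density, there are $T$ in $S_1(f)$ and a constant $C$, depending on $f$ and $m$, such that for all $t$*
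$$P(T>t)\le\rho^t\exp(Ct^{1/3})\quad\text{if }s<1,\qquad P(T>t)\le(t+1)^C2^{-t}\quad\text{if }s=1.$$

**PROOF.** If the constant state $1$ can be reached, we reach it and accept the next observation. Then $T$ is bounded.

Otherwise, Lemma 4 leads to a regular state $g$ with $m(0<g<\zeta)\le n_0^{-2}$. From there we apply Lemma 7 repeatedly, with sizes $n_1\le n_2\le\cdots$, where $n_1=n_0$. Suppose that the blocks used so far have factor $\alpha$ and have led to $h$. By (b), $h=g/\alpha$ on $\{0<h<\zeta\}$, so

$$m(0<h<\zeta)\le m(0<g<\alpha\zeta).\tag{6.3}$$

Again by (b), the left side does not increase from one block to the next. A size which has been used can therefore be used again. By (a), $\alpha\to0$, so the moves define an element $T$ of $S_1(f)$. If the time $t$ falls in the $j$th block, then

$$P(T>t)\le C\rho^t\exp\Big(C\sum_{i\le j}e_{n_i}\Big),\qquad t\ge\sum_{i<j}n_i.\tag{6.4}$$

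For (i), pass to the next cube whenever the hypothesis of Lemma 7 permits it. The right side of (6.3) tends to $0$, so $n_j\to\infty$. Also $n_{j+1}\le8n_j$. The exponent in (6.4) is then $o(t)$.

For (ii), note that $I_+$ is a finite union of sets on each of which $g$ is a nonconstant affine function of $f$. So the right side of (6.3) is at most $C_3\alpha$. Use blocks of size $n_0$ until $C_3\alpha\le1$, and then one more. From then on, (a) shows that a block of size $n$ leaves $m(0<h<\zeta)\le n^{-4}$. The next block may thus have any cubic size between $n$ and $n^2$.

If $s<1$, take $n_{j+1}=8n_j$. The exponent in (6.4) is then $O(n_{j-1}^{1/3})=O(t^{1/3})$. If $s=1$, take $n_{j+1}=n_j^2$. The exponent is then $O(\log n_{j-1})=O(\log t)$. ∎

When $\nu$ is absolutely continuous, $m$ has no atom in $I_+$. For every bounded $f$ of this kind, Theorems 1 and 2 therefore give

$$\min_{T\in S_1(f)}\ \limsup_{t\to\infty}P(T>t)^{1/t}=\rho .$$

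**REMARK 6.1.** The algorithm of [8, Section 5] always makes the move $\{h\ge1\}$. If $f$ is bounded, $\nu$ has a bounded density and $s<1/2$, it gives $E(T^2)=\infty$.

To see this, put $\sigma_t=\alpha_1+\dots+\alpha_t$ and $d_t=\|f\|_\infty-\sigma_t$. We have $\alpha_{t+1}\ge(1-s)\alpha_t>\alpha_t/2$. By induction, the remainder $r_t$ at each point either equals $f-\sigma_t$ or is less than $\alpha_t$. Hence

$$\alpha_{t+1}\le\int(f-\sigma_t)^+dm+\frac s{1-s}\,\alpha_{t+1}.$$

It follows that $d_t>0$ and $d_t-d_{t+1}=\alpha_{t+1}\le Cd_t^2$. Since $E(T)\ge\|f\|_\infty$ by [8, Theorem 1], $d_t$ tends to $0$ and equals $E(T-t)^+$. The recursion gives $d_t\ge c/t$, so $E(T^2)=\infty$.

**REMARK 6.2.** With memory, the trivial bound $P(T>t)\ge(1-s)^t$ can be the correct one. Suppose that $m$ has no atoms and that $0<a\le f\le a'$ on $I_+$. Use $X_1$ as a source of randomness, and fix an integer $j\ge a'/(sa)$. At each of the next $j$ steps, accept $x\in I_+$ with probability $(f(x)-a)/(jP(T\ge t))$. Afterwards, stop at the first visit to $I_+$. This rule is in $S(f)$ and has rate $1-s<\rho$.

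**REMARK 6.3.** For $f(x)=2x$ on $[0,1]$, binary expansion gives $P(T>t)=2^{-t}$ (compare [8, Remark 5.7]). So Theorem 1(iii) has no analogue for $s=1$. We do not know whether the polynomial factor in Theorem 2(ii) can always be removed in that case.
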